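\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}

\title{A short proof of strong spatial mixing of $q$-colorings\\ on $(b+1)$-regular Bethe lattices for $q>1+3b/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that $q$-colorings of the $(b+1)$-regular tree have strong spatial mixing with exponential rate when $q>1+3b/2$. This contains the theorem of Ge and \v{S}tefankovi\v{c}, which assumes $q\geq 1+\lceil cb\rceil$ with $c\approx 1.763$. The proof measures the messages of the sum-product algorithm in Hellinger distance. One further paragraph recovers their result for $q=4$ and $b=2$.
\end{abstract}

\section{Introduction}

A \emph{$q$-coloring} of a graph $G=(V,E)$ gives each vertex a color from $[q]$ so that adjacent vertices get different colors. A probability measure $p$ on $q$-colorings is an \emph{infinite-volume Gibbs measure} if it has the following \emph{Gibbs property} for each finite $R\subseteq V$: given the colors outside $R$, all ways of completing the coloring are equally likely. Write $\sigma_U$ for the restriction of a $q$-coloring $\sigma$ to $U\subseteq V$, and $p_v^{\sigma_U}$ for the distribution of the color of $v\notin U$ conditioned on $\sigma_U$. (If $U$ is infinite, the conditioned measure may be any measure on the extensions of $\sigma_U$ that has the Gibbs property for all finite $R\subseteq V\setminus U$.)

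We work with Weitz's notion of strong spatial mixing~\cite{Weitz}, in the form used in~\cite{GS}.

\begin{definition}
The measure $p$ has \emph{strong spatial mixing with rate} $\delta(\cdot)$ if
$$
\|p_v^{\sigma_U}-p_v^{\phi_U}\|_1\leq\delta(\mathrm{dist}(v,\Delta))
$$
whenever $U\subseteq V$, $v\notin U$, and $\sigma_U\neq\phi_U$. Here $\Delta=\{u\in U:\sigma(u)\neq\phi(u)\}$.
\end{definition}

For $b\geq1$, let $\widehat{T}^b$ be the infinite $(b+1)$-regular tree, or Bethe lattice. Ge and \v{S}tefankovi\v{c}~\cite{GS} proved strong spatial mixing with exponential rate on $\widehat{T}^b$ for $q\geq1+\lceil cb\rceil$, where $c\approx1.763$ solves $c=\exp(1/c)$. The same constant appears in results for triangle-free graphs~\cite{GMP,GKM}. On trees, Efthymiou et al.~\cite{EGHSV} reached $q\geq1.59b+O(1)$, and Chen, Liu, Mani and Moitra~\cite{CLMM} reached $q\geq b+4$ for $b\geq2$. According to~\cite{Distr}, D'Ambrosio has announced the range $q\geq b+2$; we have not seen that proof.

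Our aim is a simple argument rather than a new range of $q$. Since $c>3/2$, the next theorem contains the main theorem of~\cite{GS} for every $b$.

\begin{theorem}\label{thm:main}
Let $b\geq1$ and $q>1+3b/2$, and put $\lambda=\frac{b}{2(q-b-1)}<1$. Every infinite-volume Gibbs measure on $q$-colorings of $\widehat{T}^b$ has strong spatial mixing with rate $\delta(d)=C\lambda^{d/2}$, where $C$ depends only on $q$ and $b$.
\end{theorem}

The second theorem of~\cite{GS} concerns a case with $q=1+3b/2$, and it follows from the same estimate.

\begin{theorem}\label{thm:main4}
Every infinite-volume Gibbs measure on $4$-colorings of $\widehat{T}^2$ has strong spatial mixing with rate $\delta(d)=C(256/257)^{d/2}$, for an absolute constant $C$.
\end{theorem}

As in~\cite{GS}, we show that the sum-product algorithm contracts. We use the Euclidean distance between the square roots of the messages. Euclidean contraction was used in~\cite{EGHSV}. The idea of square-root coordinates comes from the potential function of~\cite{CLMM} and from the work of Bencs, Berrekkal and Regts~\cite{BBR} on the Potts model. These last two papers are the closest to ours.

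The proofs in~\cite{GS,EGHSV,CLMM,BBR} differentiate the normalized, vector-valued recursion. They then need refined bounds on the marginals or on the normalizing constant, depending on how many children have fixed colors. We avoid both steps. After taking square roots, normalization is just the rescaling of a vector to unit length, and one line disposes of it before anything is differentiated. What remains is one scalar function for each color, and its gradient is controlled by the probability that exactly one of several coins shows heads. That probability is at most $1/2$, which leaves enough room to estimate the normalizing constant by a union bound. We use no result from the papers above.

\section{The sum-product recursion}

Throughout, $k=q-b$. Both theorems have $k\geq2$.

Let $d\geq3$ and let $T$ be the ball of radius $d$ around a vertex $v$ of $\widehat{T}^b$, rooted at $v$. The root has $b+1$ children, and the other vertices of depth less than $d$ have $b$. An \emph{instance of depth $d$} consists of
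\begin{itemize}
\item a partition of the vertices of $T$ into \emph{free} and \emph{pinned} ones, with $v$ free and all vertices of depth $d$ pinned, and
\item two $q$-colorings $\sigma,\phi$ of $T$ that agree on all pinned vertices of depth less than $d$.
\end{itemize}

For a vertex $w$, consider the $q$-colorings of the subtree rooted at $w$ that agree with $\sigma$ on its pinned vertices. Let $N_w\geq1$ be their number. The \emph{message} $\alpha^w\in\R^q$ is the distribution of the color of $w$ in a uniformly random one of them. If $w$ is pinned, then $\alpha^w$ is the point mass at $\sigma(w)$. If $w$ is free, then exactly $\prod_u N_u(1-\alpha^u_i)$ of these colorings give it color $i$, where $u$ ranges over the children of $w$. Hence
\begin{equation}\label{eq:rec}
\alpha^w_i=\frac1{Z_w}\prod_u(1-\alpha^u_i),
\qquad\text{where}\qquad
Z_w=\sum_{j\in[q]}\prod_u(1-\alpha^u_j).
\end{equation}
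Define $\beta^w$ and $Z'_w$ in the same way from $\phi$. We compare the two messages by their squared Hellinger distance
$$
D_w=\sum_{i\in[q]}\Bigl(\sqrt{\alpha^w_i}-\sqrt{\beta^w_i}\Bigr)^2.
$$
We always have $D_w\leq2$, and $D_w=0$ if $w$ is pinned and has depth less than $d$.

The passage from messages to Gibbs measures is standard.

\begin{lemma}\label{lem:reduce}
Suppose that $A>0$ and $0<\lambda<1$ are such that $D_v\leq A\lambda^d$ in every instance of every depth $d\geq3$. Then every infinite-volume Gibbs measure on $q$-colorings of $\widehat{T}^b$ has strong spatial mixing with rate $C\lambda^{d/2}$, where $C$ depends only on $A$ and $\lambda$.
\end{lemma}

\begin{proof}
Let $d=\mathrm{dist}(v,\Delta)$. The cases $d\leq2$ are absorbed into $C$. For $d\geq3$, declare free the vertices outside $U$ at distance less than $d$ from $v$, and pin the rest of $T$. By the Gibbs property for the set of free vertices, $p_v^{\sigma_U}-p_v^{\phi_U}$ is an average of vectors $\alpha^v-\beta^v$ over instances of depth $d$. For each of these, Cauchy--Schwarz gives
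$$
\|\alpha^v-\beta^v\|_1\leq
\bigl\|\sqrt{\alpha^v}+\sqrt{\beta^v}\bigr\|_2\,
\bigl\|\sqrt{\alpha^v}-\sqrt{\beta^v}\bigr\|_2
\leq2\sqrt{D_v}\leq 2\sqrt{A}\,\lambda^{d/2},
$$
where square roots of vectors are taken entrywise.
\end{proof}

Theorem~\ref{thm:main} needs only the following crude bounds on the messages. They also appear, differently normalized, in~\cite{GS}.

\begin{lemma}\label{lem:union}
If $w$ is free and has $n$ children, then $Z_w,Z'_w\geq q-n$. In particular, if $w\neq v$ is free, then all entries of $\alpha^w$ and $\beta^w$ are at most $1/k$.
\end{lemma}

\begin{proof}
Sum the union bound $\prod_u(1-\alpha^u_j)\geq1-\sum_u\alpha^u_j$ over $j\in[q]$ to get $Z_w\geq q-n$. By~\eqref{eq:rec}, $\alpha^w_i\leq1/Z_w$. The same argument applies to $\phi$.
\end{proof}

\section{The square roots of the messages contract}

\subsection{Case $q>1+3b/2$}

Both theorems rest on the next lemma, which holds for every $k\geq2$.

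\begin{lemma}\label{lem:contract}
If $w$ is a free vertex of depth at most $d-2$, then
$$
D_w\leq\frac{1}{\sqrt{Z_wZ'_w}}\cdot\frac{k}{2(k-1)}\sum_u D_u,
$$
where $u$ ranges over the children of $w$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_j$ be the maximum of $D_w$ over the vertices $w$ of depth $j$. Lemmas~\ref{lem:union} and~\ref{lem:contract} give
$$
M_j\leq\frac1k\cdot\frac{k}{2(k-1)}\cdot bM_{j+1}=\lambda M_{j+1}
\qquad(1\leq j\leq d-2).
$$
At the root they give
\begin{equation}\label{eq:root}
D_v\leq\frac{1}{k-1}\cdot\frac{k}{2(k-1)}\cdot(b+1)M_1\leq(b+1)M_1.
\end{equation}
Since $M_{d-1}\leq2$, we get $D_v\leq2(b+1)\lambda^{d-2}$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

Lemma~\ref{lem:contract} reduces to an inequality about a single color.

\begin{lemma}\label{lem:lip}
Let $k\geq2$ and $F(s)=\prod_{\ell=1}^m\sqrt{1-s_\ell^2}$. For all $s,t\in[0,1/\sqrt{k}]^m$,
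$$
(F(s)-F(t))^2\leq\frac{k}{2(k-1)}\,\|s-t\|_2^2.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Define $x,y\in\R^q$ by $x_i=\prod_u\sqrt{1-\alpha^u_i}$ and $y_i=\prod_u\sqrt{1-\beta^u_i}$. By~\eqref{eq:rec}, we have $\|x\|_2^2=Z_w$ and $\|y\|_2^2=Z'_w$, and $D_w$ is the squared distance between the unit vectors $x/\|x\|_2$ and $y/\|y\|_2$. Therefore
\begin{equation}\label{eq:unit}
\sqrt{Z_wZ'_w}\;D_w=2\|x\|_2\|y\|_2-2\langle x,y\rangle\leq\|x-y\|_2^2.
\end{equation}
Fix a color $i$. A pinned child has depth less than $d$, so it contributes the same factor, $0$ or $1$, to $x_i$ and to $y_i$. A free child $u$ has $\alpha^u_i,\beta^u_i\leq1/k$ by Lemma~\ref{lem:union}. Lemma~\ref{lem:lip}, with one coordinate for each free child, now gives
$$
(x_i-y_i)^2\leq\frac{k}{2(k-1)}\sum_u\Bigl(\sqrt{\alpha^u_i}-\sqrt{\beta^u_i}\Bigr)^2.
$$
Sum over $i$ and substitute into~\eqref{eq:unit}.
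\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
By the mean value theorem, it suffices to show that $\|\nabla F\|_2^2\leq\frac{k}{2(k-1)}$ on the cube. With $a_\ell=s_\ell^2\leq1/k$, we have
$$
\|\nabla F(s)\|_2^2=\sum_\ell\frac{a_\ell}{1-a_\ell}\prod_{j\neq\ell}(1-a_j)
\leq\frac{k}{k-1}\sum_\ell a_\ell\prod_{j\neq\ell}(1-a_j).
$$
Toss independent coins that show heads with probabilities $a_1,\ldots,a_m$, and let $H$ be the number of heads. The last sum is $\Pr[H=1]$. Since every $a_\ell\leq1/2$,
\[
\Pr[H=1]\leq\Pr[H\text{ is odd}]
=\frac{1-\mathbb{E}[(-1)^H]}{2}
=\frac{1-\prod_\ell(1-2a_\ell)}{2}\leq\frac12.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The vectors $x$ and $y$ are the square root ratios of~\cite{BBR}, specialized to proper colorings. In~\cite{CLMM,BBR} the Jacobian of the recursion is factored into diagonal matrices and an orthogonal projection. The familiar inequality~\eqref{eq:unit} for unit vectors takes the place of the projection, and Lemma~\ref{lem:lip} takes the place of the estimate for the diagonal matrices.
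\end{remark}

\subsection{Case $q=4$ and $b=2$}

Here $k=2$, and the argument above gives the factor $\lambda=1$. We gain a little because the union bound is not tight when both children carry a disagreement.

\begin{lemma}\label{lem:contract4}
Let $q=4$ and $b=2$. If $w\neq v$ is a free vertex of depth at most $d-3$, with children $u$ and $u'$, then
$$
D_w\leq\frac{256}{257}\max\{D_u,D_{u'}\}.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main4}]
Lemma~\ref{lem:contract4} and $M_{d-2}\leq2$ give $M_1\leq2(256/257)^{d-3}$. Inequality~\eqref{eq:root} used only $k\geq2$, so $D_v\leq3M_1$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract4}]
Lemma~\ref{lem:contract} reads $D_w\leq(D_u+D_{u'})/\sqrt{Z_wZ'_w}$, and $Z_w,Z'_w\geq2$. So we may assume that $D_u$ and $D_{u'}$ are both positive. Then $u$ is free, and by Lemma~\ref{lem:contract} applied to $u$, at most one of its children is pinned. Thus at least three colors $i$ appear on no pinned child of $u$. For each of them, \eqref{eq:rec}, Lemma~\ref{lem:union} and $Z_u\leq4$ give $\alpha^u_i\geq(1/2)^2/4=1/16$. The same holds for $u'$, and two triples in $[4]$ share at least two colors. Hence
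$$
Z_w=\sum_{i=1}^4(1-\alpha^u_i)(1-\alpha^{u'}_i)
=2+\sum_{i=1}^4\alpha^u_i\alpha^{u'}_i
\geq2+\frac{2}{16^2}=2\cdot\frac{257}{256}.
$$
The same bound holds for $Z'_w$, and the lemma follows.
\end{proof}

\end{document}
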